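\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\zero}{{\bf 0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Short proofs of Chubanov's bounds\\ for convex feasibility problems\\
with positive-definite constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs of Chubanov's bounds}
\institute{}
\maketitle

\begin{abstract}
Chubanov has bounded the number of iterations of a scaling algorithm for
feasibility problems over self-dual cones and deduced a running time for
systems with positive definite constraints. We give short self-contained proofs
of both bounds. The iteration bound follows from a loop invariant consisting of
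two inequalities. The running time needs no inner loop at all: as in the
projective method of Gahinet and Nemirovski, one projection of the identity
matrix yields either a solution or a scaling that preserves the trace of every
solution and increases its determinant by a constant factor.
\end{abstract}

\section{Introduction}

In this note we reprove the main result of Chubanov \cite{chubanov2025} on
finding a point of a subspace in the interior of a self-dual cone. The result
consists of an iteration bound for an abstract algorithm
\cite[Theorem~2]{chubanov2025} and a running time for semidefinite problems
\cite[Section~5]{chubanov2025}. They are proved below, with explicit iteration
counts, as Theorems \ref{abstract-theorem} and \ref{sdp-theorem}.

Measuring the effect of projective transformations by a potential function goes
back to Karmarkar \cite{karmarkar}. Projective methods for semidefinite
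problems were developed by Nesterov and Nemirovskii \cite{nn} and by Gahinet
and Nemirovski \cite{gn}.

A later line of work alternates scalings with a first-order inner loop, called
the basic procedure. Chubanov's linear programming algorithm of this kind
\cite{chubanov2015} was extended to symmetric cones by Pe\~na and Soheili
\cite{ps}, Louren\c{c}o et al.\ \cite{lkmt}, and Kanoh and Yoshise \cite{ky}.
The analysis closest to that of \cite{chubanov2025} is in \cite{ps}, which
tracks the determinant of a normalized solution. Scalings by the identity plus
a positive semidefinite matrix are also used by Dadush, V\'egh, and Zambelli
\cite{dvz} and by Hoberg and Rothvoss \cite{hr}.

For the abstract theorem we keep the algorithm of \cite{chubanov2025}, up to
three necessary corrections listed in Section \ref{abstract-section}, and
therefore also its count of scalings and of steps between scalings. The
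original proof is preceded by five lemmas and a theorem. We retain one lemma,
on the potential, whose proof takes three lines. The inverse projective
transformations and the theorem that they map the spectraplex onto itself are
not needed. The triangle geometry behind the basic procedure is replaced by
Novikoff's one-line perceptron estimate \cite{novikoff}, through a comparison
with the step length $1/(t+1)$ that is standard for Frank--Wolfe methods
(cf.\ \cite[Section~1.2]{dvz}).

For the running time we take a different route. The basic procedure is needed
because the direction of a scaling is required to lie in the cone. Without this
requirement a direction is available in closed form, and it is exactly
orthogonal to all solutions. The inner loop, its tolerance, the eigenvector
computations, and the renormalization of solutions then disappear together,
and neither the norm estimates of \cite{ps} nor the volumes of \cite{lkmt} take
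their place. This direction is not new: it is the Newton direction for
$\ln\det$ that underlies \cite{gn}. We choose a step length for which the
analysis reduces to one scalar inequality, and observe that the outcome implies
the running time of \cite{chubanov2025}.

\section{Scalings of self-dual cones}\label{scaling-section}

Let $K$ be a self-dual cone in a Euclidean space $\mathcal H$ and let $A$ be a
linear operator on $\mathcal H.$ We consider the problem
\begin{equation}\label{problem}
Ax=\zero,\quad x\in\interior K.
\end{equation}
Fix $e\in\interior K,$ put $\Delta=\{x\in K:\inprod{e}{x}=1\},$ and let
$\theta<\infty$ be an upper bound for the norm on $\Delta.$

If $u\in K$ is nonzero, then $e-\lambda u\in K$ for a small $\lambda>0,$ whence
$\inprod{e}{u}\ge\lambda\|u\|^2>0.$ So $\Delta$ generates $K,$ and
\begin{equation}\label{test}
\inprod{u}{p}>0\ \ \forall u\in\Delta\quad\Longrightarrow\quad p\in\interior K,
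\end{equation}
because such points $p$ lie in $K$ by self-duality and form an open set by
compactness of $\Delta.$

To each $a\in\interior K$ there corresponds a linear operator $L_a$ with
$L_a(K)\subseteq K,$ and
\begin{equation}\label{operators}
\inprod{e}{L_a x}=\inprod{a}{x},\qquad L_{\lambda e}x=\lambda x
\qquad(x\in\mathcal H,\ \lambda>0).
\end{equation}
We call $a$ {\em admissible} if $L_a$ is invertible and $L_a(K)=K,$ and assume
that $e+y$ is admissible for all $y\in\Delta.$ All this is contained in
conditions (i)--(iv) of \cite{chubanov2025}. (Condition (iii) is printed there
for $y\in\interior K,$ but is used for all $y\in K.$)

Both of our algorithms maintain an invertible operator $L$ with $L(K)=K,$
initially the identity. To {\em scale by} an admissible $a$ means to replace
$L$ by $L_aL.$ For the current $L$ we write
\[
W=L(\ker A),\qquad X=W\cap\Delta\cap\interior K,
\]
and denote by $P$ the orthogonal projection onto $W.$ Every
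$p\in W\cap\interior K$ gives the solution $L^{-1}p$ of (\ref{problem}).

\section{Potential function}

As in \cite{chubanov2025}, let $\varphi:K\longrightarrow\mathbb R_+$ and
$\eta,\varepsilon>0$ satisfy the following conditions, where $q=1+\eta/2$:
\begin{align}
\varphi(L_ab)&\ge\varphi(a)\varphi(b)
 &&(a,b\in\interior K),\label{product}\\
\varphi(e+y)&\ge1+\eta
 &&(y\in\Delta),\label{gain}\\
\varphi\big(e/(1+\inprod{y}{x})\big)&\ge q/(1+\eta)
 &&(x,y\in\Delta,\ \inprod{y}{x}\le\varepsilon).\label{loss}
\end{align}
The number $q/(1+\eta)$ is called $1-\kappa$ in \cite{chubanov2025}. We are
also given $U^+\ge U^->0$ such that $\varphi\le U^+$ on $\Delta$ and, if
(\ref{problem}) is feasible, $\varphi(x^*)\ge U^-$ for some solution
$x^*\in\Delta.$

The next statement is essentially \cite[Lemma~3]{chubanov2025}.

\begin{lemma}\label{potential-lemma}
Let $x\in X.$ After a scaling by $a,$ the new set $X$ contains
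$x'=L_ax/\inprod{a}{x},$ and
$\varphi(x')\ge\varphi(e/\inprod{a}{x})\,\varphi(a)\,\varphi(x).$
\end{lemma}
{\bf Proof.} The point $L_ax$ lies in $L_a(W)\cap\interior K,$ and dividing it
by $\inprod{e}{L_ax}=\inprod{a}{x}$ puts it in $\Delta.$ Since
$x'=L_{e/\inprod{a}{x}}L_ax$ by (\ref{operators}), the inequality follows from
(\ref{product}). \BlackBox

\section{Abstract algorithm}\label{abstract-section}

We state Chubanov's algorithm with its threshold $\tau$ as a parameter. The
update of $y$ is von Neumann's step, analyzed by Dantzig \cite{dantzig}.

\begin{algorithm}\label{abstract-algorithm}
\end{algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} Linear operator $A.$}
\STATE{{\bf Output:} A solution of (\ref{problem}), or the answer ``infeasible''.}
\STATE{Set $k:=0$ and take any $y\in\Delta.$}
\WHILE{$q^k\le U^+/U^-$}
\STATE{If $\inprod{u}{Py}>0$ for all $u\in\Delta,$ return $L^{-1}Py.$}
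\STATE{Choose $u\in\Delta$ with $\inprod{u}{Py}\le0.$}
\STATE{Replace $y$ by a point $y'$ of the segment $[y,u]$ minimizing $\|Py'\|.$}
\STATE{If $\|Py\|\le\tau,$ scale by $e+y$ and set $k:=k+1.$}
\ENDWHILE
\STATE{Return ``infeasible''.}
\end{algorithmic}

\begin{theorem}\label{abstract-theorem}
For $0<\tau\le\varepsilon/\theta,$ Algorithm \ref{abstract-algorithm} returns a
correct answer within
\[
\left\lceil\frac{\theta^2}{\tau^2}\right\rceil
\left(1+\left\lfloor\frac{\log(U^+/U^-)}{\log(1+\eta/2)}\right\rfloor\right)
\]
iterations. For $\tau=\varepsilon/\theta$ this is, up to rounding,
\[
\varepsilon^{-2}\,\theta^4\,\log(1+\eta/2)^{-1}\log(U^+/U^-).
\]
\end{theorem}
{\bf Proof.} Let $t$ count the updates of $y$ since the last scaling, or since
the start. We show that the following statements, true initially, remain true:
\begin{itemize}
\item[(a)] $t\|Py\|^2\le\theta^2;$
\item[(b)] if (\ref{problem}) is feasible, then $\varphi(x)\ge q^kU^-$ for some
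$x\in X.$
\end{itemize}

An update of $y$ does not affect (b). It preserves (a) because the segment
$[y,u]$ contains $(ty+u)/(t+1)$ and $\inprod{Pu}{Py}=\inprod{u}{Py}\le0$:
\[
(t+1)^2\|Py'\|^2\le\|tPy+Pu\|^2\le t^2\|Py\|^2+\theta^2\le(t+1)\theta^2.
\]

A scaling resets $t$ to $0,$ so it preserves (a). Just before it, every
$x\in X$ satisfies
$\inprod{y}{x}=\inprod{Py}{x}\le\tau\theta\le\varepsilon.$ Hence
Lemma \ref{potential-lemma}, (\ref{gain}), and (\ref{loss}) give
\[
\varphi(x')\ge\varphi\big(e/(1+\inprod{y}{x})\big)\,\varphi(e+y)\,\varphi(x)
\ge q\,\varphi(x),
\]
which preserves (b).

By (a), at most $\lceil\theta^2/\tau^2\rceil$ iterations begin with the same
value of $k,$ which proves the bound. By (b), the condition $q^k\le U^+/U^-$
never fails on a feasible problem. By (\ref{test}), a returned point is a
solution. \BlackBox

\medskip
{\em Remark.} The printed algorithm of \cite{chubanov2025} differs from
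Algorithm \ref{abstract-algorithm} in three places.
\begin{itemize}
\item Its update $A':=A'L^{-1}$ should read $A':=AL^{-1},$ since $L$ is
cumulative.
\item Its loop condition is strict, so it rejects a feasible problem when
$U^-=U^+.$
\item Its threshold is $\tau=\varepsilon/\theta^2.$ This equals
$\varepsilon/\theta$ in the applications of \cite{chubanov2025}, where
$\theta=1.$ For $\theta>1,$ Theorem \ref{abstract-theorem} covers the printed
threshold with $\theta^6$ in place of $\theta^4.$
\end{itemize}
With the printed threshold the exponent $6$ cannot be lowered. For
$\theta\ge1$ take $K=\mathbb R^3_+,$ $\inprod{x}{y}=\theta^{-2}x^Ty,$
$e=(1,1,1),$ $L_a=\operatorname{diag}(a),$ $\varphi(x)=x_1x_2x_3,$ and
$Ax=x_1+x_2+x_3.$ The problem is infeasible, and $\eta=1,$
$\varepsilon=\ln(4/3)/3,$ $U^+=2U^-=\theta^6$ are valid parameters. The set
$P(\Delta)$ is an equilateral triangle with center $\zero$ and inradius
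$\theta/\sqrt6.$ Start with $Py$ on its incircle, and always choose $Pu$ on the
incircle and orthogonal to $Py.$ After $t$ updates
$\|Py\|^2=\theta^2/(6t+6),$ so the first scaling takes at least
$\theta^6/(6\varepsilon^2)-1$ iterations.

\section{Application to semidefinite programming}

Now let $\mathcal H$ consist of the symmetric block-diagonal matrices with
blocks of orders $n_1,\ldots,n_l,$ let $n=\sum_sn_s,$ and let $K$ be its
positive semidefinite cone. The system $Ax=\zero$ has $m\ge1$ equations,
$\inprod{x}{y}=\tr(xy),$ and $e$ is the identity matrix. For
$a\in\interior K$ put $L_ax=cxc^T,$ where $a=c^Tc$ is the Cholesky
factorization. (The choice $c=a^{1/2}$ of \cite{chubanov2025} gives the same
iteration bounds.) Every such $a$ is admissible, and
\begin{equation}\label{trace-det}
\tr L_ax=\inprod{a}{x},\qquad\det L_ax=\det a\cdot\det x.
\end{equation}
By the inequality of arithmetic and geometric means, $\det x\le n^{-n}$ on
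$\Delta.$

Given $\delta\in(0,1/n],$ the task is to solve (\ref{problem}) or to establish
that no solution $x\in\Delta$ has $\lambda_{\min}(x)\ge\delta.$ Since
$\det(e+y)\ge1+\tr y$ for $y\in K,$ Theorem \ref{abstract-theorem} applies with
$\varphi=\det,$ $\theta=\eta=1,$ $\varepsilon=\ln(4/3)/n,$ $U^+=n^{-n},$ and
$U^-=\delta^n,$ and gives $O(n^2)$ iterations per scaling. The following
algorithm needs only one. Its analysis is independent of the two preceding
sections.

\begin{algorithm}\label{sdp-algorithm}
\end{algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} Linear operator $A$ and $\delta\in(0,1/n].$}
\STATE{{\bf Output:} A solution of (\ref{problem}), or the answer ``none'',
meaning that no solution $x\in\Delta$ has $\lambda_{\min}(x)\ge\delta.$}
\FOR{$k=0,1,\ldots,\lfloor4n\ln(1/(n\delta))\rfloor$}
\STATE{If $Pe$ is positive definite, return $L^{-1}Pe.$}
\STATE{Set $z:=e-Pe$ and $h:=z/(2\|z\|^2),$ and scale by $e+h.$}
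\ENDFOR
\STATE{Return ``none''.}
\end{algorithmic}

We count arithmetic operations, comparisons, and square roots of real numbers.

\begin{theorem}\label{sdp-theorem}
Algorithm \ref{sdp-algorithm} is correct. If $x^*\in\Delta$ is any solution of
(\ref{problem}), it performs at most $4n\ln(1/(n\lambda_{\min}(x^*)))$
scalings. Each iteration takes $O\big(\sum_s(m^2n_s^2+mn_s^3)\big)$ operations.
\end{theorem}
{\bf Proof.} Suppose that $Pe$ is not positive definite. Then $z=e-Pe$ has an
eigenvalue at least $1,$ so $\|z\|\ge1$ and $\|h\|\le1/2.$ In particular,
$e+h\in\interior K.$ Since $z\perp W,$ we have
$\tr z=\inprod{z+Pe}{z}=\|z\|^2,$ that is, $\tr h=1/2.$ Summing the inequality
$\ln(1+\lambda)\ge\lambda-\lambda^2,$ valid for $\lambda\ge-1/2,$ over the
eigenvalues of $h,$ we obtain
\[
\ln\det(e+h)\ge\tr h-\|h\|^2\ge1/4.
\]
Moreover, $\inprod{e+h}{x}=\tr x$ for $x\in W.$ By (\ref{trace-det}), each
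scaling therefore keeps $Lx^*$ in $\Delta$ and adds at least $1/4$ to
$\ln\det Lx^*.$ After $k$ scalings,
\[
k/4+n\ln\lambda_{\min}(x^*)\le\ln\det Lx^*\le-n\ln n.
\]
This is the bound on $k.$ It also justifies the answer ``none'', which is given
only after more than $4n\ln(1/(n\delta))$ scalings.

To implement an iteration, store $m$ matrices $b_i\in\mathcal H$ spanning
$W^\perp,$ and store $L$ as the product of the factors $c.$ Gram--Schmidt
orthogonalization of the $b_i$ gives $Pe$ in $O(m^2\sum_sn_s^2)$ operations.
Testing $Pe,$ factoring $e+h=c^Tc,$ and updating $L$ or applying $L^{-1}$ take
$O(\sum_sn_s^3).$ The updates $b_i:=c^{-T}b_ic^{-1}$ take $O(m\sum_sn_s^3).$
\BlackBox

\medskip
As $2mn_s^3\le m^2n_s^2+n_s^4,$ the total running time is
\[
O\Big(\Big(1+n\log\frac1{n\delta}\Big)
\Big(m^2\sum_sn_s^2+\sum_sn_s^4\Big)\Big).
\]
This is within the bound
\[
O\Big(n\log(1/\delta)\Big(m^2\sum_sn_s^2+\sum_sn_s^{4.5}+n^2c_{\min}\Big)\Big)
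\]
of \cite{chubanov2025}, where $c_{\min}$ is the cost of computing a minimum
eigenvalue. On a feasible problem we may run the loop without an upper limit.
Then $\delta$ is replaced by $\lambda_{\min}(x^*)$ for any solution
$x^*\in\Delta,$ which gives the instance-dependent bound of
\cite{chubanov2025} as well.

\medskip
{\em Remark.} We claim this running time for Algorithm \ref{sdp-algorithm}
only. For $l=1$ and dense data, evaluating $Pu$ directly in every iteration of
Algorithm \ref{abstract-algorithm} costs $O(mn^4)$ per scaling. This term is
not in the operation count of \cite{chubanov2025}, and the proof above does not
depend on removing it.

\section{Summary}

We have derived Chubanov's iteration bound, for an arbitrary self-dual cone and
potential satisfying his assumptions, from one loop invariant. We have obtained
his running time for semidefinite problems without a basic procedure and
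without computing eigenvalues. The inequalities involved are classical, and the
second proof differs from the projective method of \cite{gn} essentially only
in its step length. The simplification lies in how few of them the two bounds
require.

\end{document}
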